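# The Price of Reinsurance and the Stock Holding of an Insurer with Epstein–Zin Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the price of reinsurance affects the fraction of wealth that a robust Epstein–Zin insurer holds in stock when claims are independent of the financial market. The Sharpe ratio is an Ornstein–Uhlenbeck (O-U) process with positive mean, and the market may be incomplete. We assume risk aversion above one and a positive risk-adjusted speed of mean reversion. For every elasticity of intertemporal substitution (EIS) below one, every horizon and every nonnegative Sharpe ratio, we prove that the derivative of the stock fraction with respect to the safety loading has the sign of the correlation between returns and the Sharpe ratio. For EIS above one the sign is the opposite, under an explicit inequality that holds for all large loadings. Without that inequality, and for negative Sharpe ratios, we determine the sign outside an explicit interval. At nonnegative Sharpe ratios the stock fraction lies between the myopic fraction and that of a terminal-wealth investor. As the loading grows, it tends to the former if the EIS is below one and to the latter if the EIS is above one. The proofs rest on a reflection principle and need no closed-form solution.

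**JEL Classification** G22 · G11

## 1 Introduction

An insurer decides how much underwriting risk to cede and how much market risk to take. The joint problem has a long history in actuarial science; see, for example, Bai and Guo [1] and Liang et al. [16]. When claims are independent of the market, one expects the two decisions to separate. The price of reinsurance should govern the retention and leave the fraction of wealth in stock alone.

An insurer also pays out part of its surplus. The recursive utility of Duffie and Epstein [6] describes the timing of these payouts by the EIS, separately from risk aversion. Kraft et al. [14] solved the consumption–portfolio problem explicitly when the EIS is tied to the other parameters by one equation. Xing [21] and Matoussi and Xing [18] treated unbounded factor models without that equation. Bayraktar and Lawless [2] and Tai [19] recently studied the infinite horizon, and their computations show little influence of the EIS on the portfolio. Dadzie et al. [4] added reinsurance and model uncertainty in a market with constant coefficients.

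Guo, Li and Zhou [8] studied the insurer's problem with an O-U Sharpe ratio. For the one non-unit EIS that makes their equation linear, their Figure 4.1 shows a stock fraction that falls slowly as the safety loading rises. Their Remark 5.1 observes that the Campbell–Shiller approximation misses this dependence. Separation therefore fails in their example, which suggests three questions:

1. Does dearer reinsurance always lower the stock fraction?
2. Through what channel does the price of an independent risk reach the portfolio?
3. How large can the effect be?

The closest theoretical work that we know is that of Wachter [20]. For power utility in a complete market, she wrote the hedging demand as an average of the terminal-wealth demands of Kim and Omberg [13] and interpreted it through duration. In that setting the bounds in Theorem 4.2(i) below follow from her formula. Bhamra and Uppal [3] showed in a discrete-time model that the EIS affects the size of the hedging demand. Gutekunst et al. [9] described this demand at extreme Sharpe ratios for power utility. We know of no answer to the three questions when the equation is nonlinear, as it is for all but one non-unit value of the EIS.

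Under the standing assumptions stated in the abstract, the contributions are as follows.

First, we find the direction of the effect (Theorem 4.1). Take the usual case of negative correlation and a nonnegative Sharpe ratio. Dearer reinsurance strictly lowers the stock fraction for every EIS below one. It strictly *raises* the stock fraction for EIS above one, provided that the explicit condition (H) holds. The channel is the duration of the payouts.

Second, we find the range of the effect at nonnegative Sharpe ratios (Theorem 4.2). For every EIS, the insurer holds a share $w\in(0,1)$ of the Kim–Omberg hedging demand. As the loading grows, $w$ tends to $0$ for EIS below one, stays constant for unit EIS, and tends to $1$ for EIS above one.

Third, we give a method for such questions. The value function is not monotone in the Sharpe ratio, so differentiating the equation and applying the usual comparison principle gives no sign. We instead couple the derivative of a function with its odd part about a possibly moving point. The main estimate shows that the optimally distorted drift keeps the asymmetry that this coupling needs.

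Section 2 states the maximum principles. Section 3 sets up the model and identifies the optimal strategy. Section 4 contains the main results, and Section 5 concludes. The Appendix contains the proofs.

## 2 Maximum principles

Fix $\beta>0$ and $T<\infty$, and put $\langle z\rangle=(1+z^2)^{1/2}$. The letter $C$ denotes a constant that may change from line to line. We call an operator
$$\mathcal M=\partial_\tau-\tfrac12\beta^2\partial_{zz}-b(\tau,z)\partial_z-k(\tau,z)$$
*regular* if $b$ and $k$ are continuous, $|b|\le C\langle z\rangle$ and $k\le C\langle z\rangle^2$. The first lemma is standard.

**Lemma 2.1.** *Let $\mathcal M$ be regular, and let $g$ be smooth on $[0,T]\times\mathbb R$ with polynomial growth.*

*(i) If $\mathcal Mg\ge0$ and $g(0,\cdot)\ge0$, then $g\ge0$.*

*(ii) If $g(0,\cdot)=0$, $|k|\le C\langle z\rangle^2$, $|g|\le C\langle z\rangle^n$ and $|\mathcal Mg|\le C\langle z\rangle^{n+2}$, then $|g_z|\le C\langle z\rangle^{n+1}$.*

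For any function $g$ of $(\tau,z)$, write $g_\pm(\tau,z)=g(\tau,\pm z)$. Comparing $g_+$ with $g_-$ is the idea of the moving plane method; see Gidas et al. [7]. Our equations are not symmetric, and we need the following version.

**Theorem 2.2 (Reflection principle).** *Let $g$ be smooth on $[0,T]\times\mathbb R$, with $g$ and $g_z$ of polynomial growth. Put $Q=g_+-g_-$ and $E=g_z$. Suppose that $Q(0,z)\ge0$ and $E(0,z)\ge0$ for $z\ge0$, and that*
$$\mathcal M_1Q\ge hE,\qquad \mathcal M_2E\ge0\qquad\text{on }\mathcal O=(0,T]\times(0,\infty),$$
*where $\mathcal M_1,\mathcal M_2$ are regular and $0\le h\le C\langle z\rangle$. Then $Q\ge0$ and $E\ge0$ for $z\ge0$.*

*If $\mathcal M_2E>0$ on $\mathcal O$, then $E>0$ on $\mathcal O$. If $\mathcal M_1Q>0$ on $\mathcal O$, then $Q>0$ on $\mathcal O$ and $E(\tau,0)>0$ for $\tau>0$.*

No boundary condition is imposed on $E$ at $z=0$. The identity $Q_z(\tau,0)=2E(\tau,0)$ takes its place.

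## 3 Model formulation and robust optimization

### 3.1 Model formulation

We use the model of [8], with the Sharpe ratio $Y$ as state variable. Let $W=(W_1,W_2,W_3)$ be a Brownian motion under $\mathbb P$. The interest rate is $r>0$, and the stock price satisfies
$$\frac{dP_t}{P_t}=(r+\sigma Y_t)\,dt+\sigma\,dW_{1,t},\qquad dY_t=\alpha(\bar y-Y_t)\,dt+\beta\,\mathbf n\cdot dW_t .$$
Here $\sigma,\alpha,\beta,\bar y>0$, $\rho\in[-1,1]$ and $\mathbf n=(\rho,\sqrt{1-\rho^2},0)$.

Claims arrive at rate $\lambda$ and have first and second moments $\mu_1,\mu_2$. Aggregate claims are approximated by $\lambda\mu_1t-\sqrt{\lambda\mu_2}\,W_{3,t}$, so they are independent of the market. The insurer charges the loading $\theta_0>0$. Proportional reinsurance carries the loading $\theta>\theta_0$. Total wealth $X_t$ is the surplus minus $(\theta-\theta_0)\lambda\mu_1\int_t^Te^{-r(s-t)}ds$.

A strategy $\mathsf s=(\tilde\pi,\tilde q,\tilde c)$ gives the stock holding, the retention and the payout rate per unit of total wealth. It is progressively measurable, with $\tilde q\ge0$, $\tilde c>0$ and $\int_0^T(\tilde\pi^2+\tilde q^2+\tilde c)\,dt<\infty$ almost surely. As in [8], a retention above one means new business. Put
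$$\zeta=(\sigma\tilde\pi,\,0,\,\sqrt{\lambda\mu_2}\,\tilde q),\qquad \Lambda=(Y,\,0,\,\theta\mu_1\sqrt{\lambda/\mu_2}).$$
Then
$$\frac{dX_t}{X_t}=(r+\zeta_t\cdot\Lambda_t-\tilde c_t)\,dt+\zeta_t\cdot dW_t,\qquad X_0=x>0.$$

### 3.2 Robust optimization problem

Let $\gamma$ be the risk aversion, $\varphi>0$ the EIS, $\delta>0$ the rate of time preference and $\Phi\ge0$ the ambiguity aversion. Set
$$f(s)=\delta\,\frac{s^{1-1/\varphi}-1}{1-1/\varphi},\qquad\text{with } f(s)=\delta\ln s\text{ if }\varphi=1 .$$
A distortion is a process $\xi$ for which $\mathcal E(-\int\xi\cdot dW)$ is a martingale. We write $W^\xi=W+\int\xi\,dt$.

We use the penalty of Maenhout [17], scaled by the continuation utility as in [4]. Writing that utility as $e^{(1-\gamma)U}/(1-\gamma)$ turns the robust Epstein–Zin recursion into
$$dU=-\Big[f(\tilde cXe^{-U})+\frac{|\xi|^2}{2\Phi}-\frac{\gamma-1}2|Z|^2\Big]dt+Z\cdot dW^\xi,\qquad U_T=\ln X_T. \tag{3.1}$$
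If $\Phi=0$, only $\xi=0$ is allowed and the penalty is absent.

To evaluate every strategy without integrability conditions, we follow the idea of Drapeau et al. [5]. A continuous adapted process $U$ is a *subsolution* if $U_T\le\ln X_T$ and its dynamics are those in (3.1) plus a nondecreasing process. Let $J(\mathsf s,\xi)$ be the supremum of $e^{(1-\gamma)U_0}/(1-\gamma)$ over all subsolutions, with $\sup\emptyset=-\infty$. The insurer solves $\sup_{\mathsf s}\inf_\xi J(\mathsf s,\xi)$.

Introduce the constants
$$\Gamma=\gamma+\Phi,\qquad \varepsilon=\varphi-1,\qquad \mu=\alpha\bar y,\qquad \kappa=\alpha+\frac{\Gamma-1}{\Gamma}\beta\rho,$$
$$\nu=\beta^2(\Gamma-1)\Big(1-\frac{\Gamma-1}{\Gamma}\rho^2\Big),\qquad R=r+\frac{\lambda\mu_1^2\theta^2}{2\Gamma\mu_2},\qquad c_M=\delta\varphi-\varepsilon R .$$
Thus $R$ is the certainty-equivalent return from the bank account and underwriting. The number $c_M$ is Merton's payout ratio for that return.

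**Assumption 3.1.** *$\gamma>1$ and $\kappa>0$.*

This assumption is in force from now on, and it gives $\nu>0$. Conditions (H1) and (H3) of [8] imply it. The explicit solution in [8] also requires $\varphi=1-\nu/\beta^2$, which we do not impose.

Let $\tau=T-t$. The substitution $v=(xe^{u(\tau,y)})^{1-\gamma}/(1-\gamma)$ reduces the Hamilton–Jacobi–Bellman–Isaacs equation of [8] to
$$u_\tau=\frac{\beta^2}2u_{yy}+(\mu-\kappa y)u_y-\frac\nu2u_y^2+\frac{y^2}{2\Gamma}+R+F(u),\qquad u(0,\cdot)=0, \tag{3.2}$$
where $F(u)=\max_{s>0}\{f(se^{-u})-s\}$. The maximizer is
$$c=\delta^\varphi e^{-\varepsilon u}=-F'(u),$$
and $R+F(u)=(c-c_M)/\varepsilon$ when $\varphi\ne1$. We write
$$p=u_y,\qquad b=\mu-\kappa y-\nu p,\qquad \mathcal L=\partial_\tau-\tfrac12\beta^2\partial_{yy}-b\,\partial_y .$$
Let $\hat c(\tau)$ solve $\hat c'=\hat c(c_M-\hat c)$ with $\hat c(0)=\delta^\varphi$.

The next two propositions are preparatory. Related existence and verification results appear in [14, 18, 21]. We include proofs because we need every $\varphi$ and specific growth bounds.

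**Proposition 3.1.** *(i) Equation (3.2) has a unique smooth solution with $|p|\le C\langle y\rangle$, and this constant can be chosen independently of $\theta$ and $\delta$. Moreover, $p_y=O(\langle y\rangle^2)$, and $u_\tau,p_\tau$ have polynomial growth.*

*(ii) If $\varphi>1$, then $c\le\hat c$. If $\varphi<1$, then $\hat c\le c\le C\langle y\rangle^2$ and $u\le C\langle y\rangle^2$, and one constant serves for all $\delta\le1$.*

*(iii) The functions $u$ and $p$ are differentiable in $R$ and $\delta$. The derivative $D=\partial_Ru$ satisfies $\partial_Rp=D_y$, $|D_y|\le C\langle y\rangle$, $0<D\le\tau$ for $\tau>0$, and*
$$\mathcal LD+cD=1,\qquad D(0,\cdot)=0. \tag{3.3}$$

**Proposition 3.2.** *Define $\mathsf s^*$ by evaluating the following functions at $(T-t,Y_t)$:*
$$\tilde\pi^*=\frac{y-(\Gamma-1)\beta\rho\,p}{\Gamma\sigma},\qquad \tilde q^*=\frac{\theta\mu_1}{\Gamma\mu_2},\qquad \tilde c^*=c. \tag{3.4}$$
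*Put $Z^*=\zeta^*+\beta p\,\mathbf n$ and $\xi^*=\Phi Z^*$. Then, for all $\mathsf s$ and $\xi$,*
$$J(\mathsf s,\xi^*)\le J(\mathsf s^*,\xi^*)=\frac{(xe^{u(T,Y_0)})^{1-\gamma}}{1-\gamma}\le J(\mathsf s^*,\xi).$$

**Remark 3.1.** Let $L_t=\exp(-\int_0^t\tilde c^*ds)$, and let $\mathbb Q^*$ have density process $\mathcal E((1-\Gamma)\int Z^*\cdot dW)$. Under $\mathbb Q^*$ the drift of $Y$ is $b$. Hence (3.3) gives
$$D(T,Y_0)=\mathbb E^*\int_0^TL_t\,dt=\mathbb E^*\Big[\int_0^Tt\,\tilde c^*_tL_t\,dt+TL_T\Big].$$
The proof of Proposition 3.2 shows that $xL/X^*$ is a state price deflator under $\mathbb Q^*$. So $D$ is the Macaulay duration of the optimal payouts, including the terminal one.

## 4 The effect of the safety loading

### 4.1 Direction of the effect

The loading enters (3.2) only through $R$, and $dR/d\theta=\lambda\mu_1\tilde q^*>0$. Therefore
$$\frac{\partial\ln\tilde c^*}{\partial\theta}=(1-\varphi)\lambda\mu_1\tilde q^*D,\qquad \frac{\partial\tilde\pi^*}{\partial\theta}=-\frac{(\Gamma-1)\beta\rho}{\Gamma\sigma}\,\lambda\mu_1\tilde q^*D_y. \tag{4.1}$$
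The first derivative always has the sign of $1-\varphi$. The second vanishes if $\rho=0$. It also vanishes if $\varphi=1$, because then $D=(1-e^{-\delta\tau})/\delta$. In the remaining cases we must decide whether a higher Sharpe ratio lengthens or shortens the duration. We use the condition
$$\varphi<1,\qquad\text{or}\qquad \varphi>1\ \text{ and }\ c_M\le\max\{\delta^\varphi,\kappa/2\}. \tag{H}$$
For $\varphi>1$, the number $c_M$ decreases to $-\infty$ as $\theta$ grows, so (H) holds on a half-line of loadings. It holds for all loadings if $\delta\varphi-(\varphi-1)r\le\kappa/2$.

Some notation is needed for the part of the result that does not use (H). For $k\in\mathbb R$, let $a_k$ solve
$$a_k'=\frac1\Gamma-(2\kappa+k)a_k-\nu a_k^2,\qquad a_k(0)=0. \tag{4.2}$$
Each $a_k$ is increasing and bounded. Put $K=0$ if $\varphi<1$. If $\varphi>1$, put
$$\bar c=\max\{\delta^\varphi,c_M\},\qquad K=\frac{3\bar c}{e}\sup_{0<\tau\le T}\frac{a_{-\bar c}(\tau)}{a_{\bar c}(\tau)}\in[\bar c,\infty).$$
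Define $(\ell_1,m_1)$ and $(\ell_2,m_2)$ by the linear systems
$$\begin{aligned}
\ell_1'&=\kappa\ell_1+m_1-\mu,& m_1'&=(K-\kappa)^+m_1+\nu\ell_1/\Gamma,& (\ell_1,m_1)(0)&=(0,\mu),\\
\ell_2'&=\kappa\ell_2+m_2+\mu,& m_2'&=(K-\kappa)m_2+\nu\ell_2/\Gamma,& (\ell_2,m_2)(0)&=(0,0).
\end{aligned} \tag{4.3}$$

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $\varphi\ne1$, $\rho\ne0$ and $0<\tau\le T$.*

*(i) Under (H), for every $y\ge0$,*
$$\operatorname{sgn}\frac{\partial\tilde\pi^*}{\partial\theta}(\tau,y)=\operatorname{sgn}\big(\rho(1-\varphi)\big). \tag{4.4}$$

*(ii) Whether or not (H) holds, (4.4) is true for $y\ge\ell_1(\tau)$. For $y\le-\ell_2(\tau)$ the derivative has the opposite sign.*

The functions $\ell_1,\ell_2$ are nonnegative and proportional to $\bar y$. With $\Delta=\sqrt{\kappa^2+\nu/\Gamma}$, the case $\varphi<1$ gives
$$\ell_1=0,\qquad \ell_2(\tau)=\mu\Big(\frac{\sinh\Delta\tau}{\Delta}+\kappa\,\frac{\cosh\Delta\tau-1}{\Delta^2}\Big).$$
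Since $\ell_2(0)=0$, formula (4.4) fails at each fixed $y<0$ when $\tau$ is small. Under (H), therefore, $[0,\infty)$ is exactly the set of Sharpe ratios at which (4.4) holds for all horizons.

**Remark 4.1.** The explicit solution of [8] always has $\varphi<1$. Part (i) thus proves the decline seen in their Figure 4.1 throughout their parameter range, for $\rho<0$ and $y\ge0$. They attribute the decline to the larger retained risk. However, $\tilde q^*$ is the same for every EIS, while the sign in (4.4) changes at $\varphi=1$. The loading acts through the timing of payouts: a higher $R$ raises the payout ratio if $\varphi<1$ and lowers it if $\varphi>1$.

### 4.2 Size of the effect

The myopic stock fraction is $\tilde\pi^{M}=y/(\Gamma\sigma)$. For an insurer who values only terminal wealth, $F$ is absent from (3.2). The solution $u^0$ is then quadratic [13], with
$$p^0:=u^0_y=a_0y+d_0,\qquad d_0'=\mu a_0-(\kappa+\nu a_0)d_0,\qquad d_0(0)=0 .$$
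For $\tau>0$, comparison with the stationary values gives
$$0<a_0\le\frac{\Delta-\kappa}{\nu}=\frac1{\Gamma(\Delta+\kappa)},\qquad 0<d_0\le\frac{\mu(\Delta-\kappa)}{\nu\Delta}, \tag{4.5}$$
and the upper bounds are the limits as $\tau\to\infty$. Let $\tilde\pi^{KO}$ be the fraction in (3.4) with $p^0$ in place of $p$. For $y\ge0$ and $\tau>0$ we can write
$$\tilde\pi^*=(1-w)\,\tilde\pi^M+w\,\tilde\pi^{KO},\qquad w=p/p^0 .$$

**Theorem 4.2.** *Let Assumption 3.1 hold, and fix $y\ge0$ and $0<\tau\le T$.*

*(i) For every $\varphi>0$ we have $0<w<1$.*

*(ii) If $\varphi<1$, then $w$ is strictly decreasing in $\theta$, and $w=O(\theta^{-2})$ as $\theta\to\infty$. For each fixed $\theta$, $w\to1$ as $\delta\to0$.*

*(iii) If $\varphi=1$, then $w$ does not depend on $\theta$.*

*(iv) If $\varphi>1$, then $w$ is strictly increasing in $\theta$ on the half-line where (H) holds, and $1-w=O(\theta^{-2})$ as $\theta\to\infty$.*

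*(v) Under (H), $\partial w/\partial\delta<0$.*

By (ii), the bounds in (i) cannot be improved. For a sufficiently patient insurer with $\varphi<1$, the loading alone moves the stock fraction across almost the whole interval between $\tilde\pi^{KO}$ and $\tilde\pi^M$.

**Remark 4.2.** The interest rate also enters (3.2) only through $R$. With the dynamics of $Y$ held fixed, the sign statements for $\theta$ therefore hold for $r$ as well. Taking $R=r$, they apply to an ordinary Epstein–Zin investor with no insurance business. The choice $\Phi=0$, $\varphi=1/\gamma$ covers power utility in an incomplete market, where (H) is automatic.

### 4.3 Numerical illustration

At $y=\bar y$, Theorem 4.2(i) and (4.5) give, for every loading, EIS, discount rate and horizon,
$$\frac{|\tilde\pi^*-\tilde\pi^M|}{\tilde\pi^M}\le\frac{|\alpha-\kappa|}{\Delta+\kappa}\Big(1+\frac\alpha\Delta\Big). \tag{4.6}$$
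By Theorem 4.2(ii), no smaller bound has this property. The table evaluates it for three markets.

| Parameters | $\alpha$ | $\beta$ | $\rho$ | $\Gamma$ | $\kappa$ | Bound (4.6) |
|---|---|---|---|---|---|---|
| [8, Table 1] | 5 | 0.25 | −0.5 | 2 | 4.9375 | 1.3% |
| [2, Section 5.1.2] | 0.5 | 1/3 | −0.3 | 4 | 0.425 | 16% |
| A more persistent Sharpe ratio | 0.3 | 0.25 | −0.9 | 5 | 0.12 | 161% |

The first row explains the mild slope found in [8]: mean reversion is so fast that there is little hedging demand to move. With the values $\delta=0.08$ and $r=0.02$ of [8], that row satisfies (H) at every loading for every non-unit EIS up to 40. Condition (H) is more restrictive when $\kappa$ is small.

## 5 Conclusion

The price of an independent insurance risk reaches the stock portfolio through the duration of the insurer's payouts. Under Assumption 3.1, with negative correlation and a nonnegative Sharpe ratio, dearer reinsurance lowers the stock fraction when the EIS is below one. It raises the stock fraction when the EIS is above one and (H) holds. Two cases remain open. We have not determined the sign for $-\ell_2(\tau)<y<0$. For $\varphi>1$, we do not know whether (H) can be dropped on $0\le y<\ell_1(\tau)$.

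## Appendix

We use the classical parabolic theory on bounded domains [15]: local solvability, interior $W^{2,1}_q$ and Schauder estimates, the weak maximum principle and Hopf's boundary lemma.

### Proof of Lemma 2.1

(i) Put $\omega=\exp(e^{M\tau}\langle z\rangle^2)$. For $\tau\le1/M$ we have
$$|\omega_z|\le C\langle z\rangle\omega,\qquad \mathcal M\omega\ge(M-C)\langle z\rangle^2\omega, \tag{A.1}$$
with $C$ independent of $M$. Take $M>C$ and $\eta>0$. The function $g+\eta\omega$ is positive for large $|z|$, so the weak maximum principle on a rectangle makes it nonnegative. Let $\eta\to0$ and repeat on successive time intervals of length $1/M$.

(ii) Extend $g$ by zero to $\tau<0$. Rescale the cylinder $|z-z_0|<\langle z_0\rangle^{-1}$, $0\le\tau_0-\tau<\langle z_0\rangle^{-2}$ to unit size. The rescaled coefficients are bounded uniformly in $(\tau_0,z_0)$. The rescaled function and source are $O(\langle z_0\rangle^n)$. The interior $W^{2,1}_4$ estimate and Sobolev embedding give the same bound for the rescaled gradient. ∎

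### Proof of Theorem 2.2

Let $\chi(z)=(1-e^{-jz})/j$ with $j\ge1$. By (A.1), for $z>0$ and $\tau\le1/M$,
$$\mathcal M_1(\chi\omega)-h\omega\ge\omega\Big[(M-C)\langle z\rangle^2\chi+\tfrac12\beta^2je^{-jz}-C\langle z\rangle\Big],$$
where $C$ is independent of $j$ and $M$. Choose $j$ so that the second term exceeds $C\langle z\rangle$ for $z\le1/j$. For $z\ge1/j$ we have $\chi\ge1/(2j)$. We can therefore choose $M$ so that the bracket is positive for all $z>0$ and $\mathcal M_2\omega>0$.

For $\eta>0$ put $\hat Q=Q+\eta\chi\omega$ and $\hat E=E+\eta\omega$. Both are positive for large $z$, and
$$\mathcal M_1\hat Q>h\hat E,\qquad \mathcal M_2\hat E>0,\qquad \hat Q(\tau,0)=0,\qquad \hat Q_z(\tau,0)=2\hat E(\tau,0)-\eta\omega(\tau,0).$$
Initially $\hat E>0$ on $[0,\infty)$. Suppose that it first vanishes at $(\tau_0,z_0)$, with $\tau_0\le1/M$. Up to time $\tau_0$ we have $\mathcal M_1\hat Q>0$, so $\hat Q\ge0$. Hence $\hat Q_z(\tau_0,0)\ge0$, which gives $\hat E(\tau_0,0)>0$. Thus $z_0>0$. At such a first interior zero $\mathcal M_2\hat E\le0$, a contradiction.

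It follows that $\hat E>0$ and $\hat Q\ge0$. Let $\eta\to0$ and repeat in time to obtain $Q,E\ge0$.

At a zero in $\mathcal O$ of a nonnegative function, any regular operator gives a value at most zero. This proves the strict inequalities on $\mathcal O$. Hopf's lemma then gives $2E(\tau,0)=Q_z(\tau,0)>0$. ∎

### Proof of Proposition 3.1

Differentiating (3.2) and using $c_y=-\varepsilon cp$ gives
$$\mathcal Lp+(\kappa+c)p=\frac y\Gamma, \tag{A.2}$$
$$\mathcal Lp_y+(2\kappa+c+\nu p_y)p_y=\frac1\Gamma+\varepsilon cp^2. \tag{A.3}$$

**Step 1: Bounded intervals.** Consider (3.2) on $[-n,n]$ with $p=0$ at both ends. A classical solution exists for as long as $u$ and $p$ remain bounded.

Let $\bar p=e^{M\tau}(1+y+\langle y\rangle)$ with $M>\beta^2/2+\mu+\kappa+1$. Then $0<\langle y\rangle\bar p_y\le\bar p$, $\bar p_{yy}\le\bar p$ and $y\le\bar p$. At a first point where $p=\bar p$, equation (A.2) would give
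$$M\bar p\le p_\tau\le(\beta^2/2+\mu+\kappa+1)\bar p,$$
which is impossible. The same argument applies to $-p(\tau,-y)$. Hence $|p|\le C\langle y\rangle$, independently of $n,\theta,\delta$.

The solution of $\hat u'=R+F(\hat u)$, $\hat u(0)=0$, is a lower barrier for $u$, and $\hat c=\delta^\varphi e^{-\varepsilon\hat u}$. Since $F$ decreases, $e^{M_1\tau}\langle y\rangle^2$ is an upper barrier for large $M_1$.

If $\varphi<1$, define $\bar u$ by $\delta^\varphi e^{|\varepsilon|\bar u}=M_2\langle y\rangle^2$, with $M_2\ge\delta^\varphi$. The derivative terms of (3.2) are bounded at $\bar u$, while $R+F(\bar u)=(c_M-M_2\langle y\rangle^2)/|\varepsilon|$. So $\bar u$ is also an upper barrier for large $M_2$. Both $M_1$ and $M_2$ can be chosen uniformly for $\delta\le1$.

**Step 2: The whole line.** Interior estimates, valid up to $\tau=0$, bound all derivatives on compact sets uniformly in $n$. A subsequence converges to a smooth solution with the bounds of Step 1. This proves (ii).

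The difference of two solutions whose gradients grow at most linearly solves a regular homogeneous linear equation, because $F'<0$. Lemma 2.1(i) gives uniqueness. Lemma 2.1(ii), applied to (A.2) and then (A.3), gives $p_y=O(\langle y\rangle^2)$ and $p_{yy}=O(\langle y\rangle^3)$. Equations (3.2) and (A.2) now bound $u_\tau$ and $p_\tau$.

**Step 3: Parameters.** Let $u^\eta$ correspond to $R+\eta$. The quotient $D^\eta=(u^\eta-u)/\eta$ solves (3.3) with $b$ replaced by $(b+b^\eta)/2$ and $c$ replaced by the average of $-F'$ between $u$ and $u^\eta$. Lemma 2.1(i) gives $0\le D^\eta\le\tau$.

By interior estimates, $u^\eta\to u$ locally with all derivatives, and the family $D^\eta$ is precompact in the same sense. Every limit is the unique bounded solution of (3.3). This solution is positive for $\tau>0$ because the source is positive. Lemma 2.1(ii) bounds $D_y$.

The argument for $\delta$ is the same. The source $\partial_\delta F$ is $O(\langle y\rangle^2)$, and the barriers are $\pm Ce^{M\tau}\langle y\rangle^2$. ∎

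### Proof of Proposition 3.2

The process $Z^*$ grows at most linearly in $Y$. By the Beneš criterion [12, Corollary 3.5.16], the stochastic exponential of any constant multiple of $\int Z^*\cdot dW$ is a martingale. Thus $\xi^*$ is a distortion, and $\mathbb Q^*$ in Remark 3.1 is a probability measure. It plays the role of the myopic probability of Guasoni and Robertson [11]. Its Brownian motion is $W^*=W^{\xi^*}+(\gamma-1)\int Z^*dt$.

Put $U^*=\ln X^*+u(T-t,Y)$. Itô's formula and (3.2) give
$$dU^*=\Big[-f(\tilde c^*X^*e^{-U^*})+\frac{\Gamma-1}2|Z^*|^2\Big]dt+Z^*\cdot dW.$$
These are the dynamics (3.1) plus $|\xi-\xi^*|^2dt/(2\Phi)$, a term that is absent if $\Phi=0$. So $U^*$ is a subsolution for $(\mathsf s^*,\xi)$ for every $\xi$, and a solution for $\xi^*$.

It remains to show that $U_0\le U_0^*$ for any subsolution $U$ for $(\mathsf s,\xi^*)$. Put $A=e^{U-U^*}$, $\hat Z=Z-Z^*$ and $\Theta=\tilde cX/(\tilde c^*X^*)$. Concavity of $f$ and the first-order condition for $\tilde c^*$ yield
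$$f(\tilde cXe^{-U})-f(\tilde c^*X^*e^{-U^*})\le\tilde c^*(\Theta/A-1).$$
Hence $M=LA+\int_0^\cdot L\tilde c^*\Theta\,ds$ satisfies
$$dM\ge\frac\gamma2LA|\hat Z|^2dt+LA\,\hat Z\cdot dW^*,$$
meaning that the difference of the two sides is nondecreasing. Since $M\ge LA>0$, Itô's formula shows that $M^{1-\gamma}$ is a positive local $\mathbb Q^*$-supermartingale. It is therefore a supermartingale.

By (3.4), the first and third components of $\Lambda-\zeta^*-(\Gamma-1)Z^*$ vanish. It follows that $\bar M=LX/X^*+\int_0^\cdot L\tilde c^*\Theta\,ds$ is a positive local $\mathbb Q^*$-martingale with $\bar M_0=1$. Also $M_T\le\bar M_T$. Jensen's inequality gives
$$A_0^{1-\gamma}\ge\mathbb E^*\big[M_T^{1-\gamma}\big]\ge(\mathbb E^*\bar M_T)^{1-\gamma}\ge1 .$$
Thus $A_0\le1$. ∎

### Proof of Theorem 4.1

By (4.1), formula (4.4) is equivalent to $D_y/\varepsilon>0$. The following six steps determine the sign of $D_y/\varepsilon$, and none of them uses $\rho\ne0$.

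**Step 1: Two estimates for $\varphi>1$.** We claim that
$$a_{\bar c}\le p_y\le C_1,\qquad \varepsilon cp^2\le\frac2e\,\bar c\,a_{-\bar c}, \tag{A.4}$$
for some constant $C_1$. By Proposition 3.1(ii), $c\le\bar c$. Equations (A.3) and (4.2) give
$$\big[\mathcal L+2\kappa+c+\nu(p_y+a_{\bar c})\big](p_y-a_{\bar c})=(\bar c-c)a_{\bar c}+\varepsilon cp^2\ge0 .$$
Lemma 2.1(i) yields $p_y\ge a_{\bar c}$.

The second estimate is modelled on Hamilton's gradient bound [10]. Put $V=\varepsilon^{-1}\ln(\bar c/c)\ge0$, which differs from $u$ by a constant. Since $(c-c_M)/\varepsilon\ge(c-\bar c)/\varepsilon\ge-\bar cV$, we have
$$\mathcal LV\ge\frac\nu2p^2+\frac{y^2}{2\Gamma}-\bar cV,\qquad \mathcal L(p^2)\le-2\kappa p^2+\frac{2py}\Gamma .$$
Let $a>0$ solve the differential equation in (4.2) with $k=-\bar c$ and $a(0)=\eta>0$. Using $ay^2-2py\ge-p^2/a$, we obtain
$$\mathcal L(2aV-p^2)\ge\Big(\frac1{\Gamma a}-2\kappa-\nu a\Big)(2aV-p^2).$$
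Thus $p^2\le2aV$ by Lemma 2.1(i). Let $\eta\to0$ and use $\varepsilon cV=\bar c\,\varepsilon Ve^{-\varepsilon V}\le\bar c/e$. This proves the second estimate. Now (A.3) gives $\mathcal Lp_y\le C$, so $p_y\le C_1$.

**Step 2: A moving frame.** Change variables by $y=z+\ell_1(\tau)$ or by $y=-z-\ell_2(\tau)$, and write $(\ell,m)$ for the corresponding pair in (4.3). We keep the names $u,c,D$, and now put $p=u_z$. In either case (3.2) becomes
$$u_\tau=\frac{\beta^2}2u_{zz}+(m-\kappa z)p-\frac\nu2p^2+\frac{(z+\ell)^2}{2\Gamma}+R+F(u). \tag{A.5}$$
The operator $\mathcal L$ has drift $b=m-\kappa z-\nu p$. Equations (3.3) and (A.4) keep their form, and the right side of (A.2) is $(z+\ell)/\Gamma$.

The pairs $(\ell_1,m_1-\mu)$ and $(\ell_2,m_2)$ start at zero. They solve linear systems with nonnegative forcing and nonnegative off-diagonal coefficients. Therefore
$$\ell\ge0,\qquad m\ge0,\qquad \ell+m>0\ \text{ for }\tau>0, \tag{A.6}$$
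$$m'+\kappa m-\nu\ell/\Gamma\ge Km. \tag{A.7}$$
Part (ii) follows once we show that $D_z/\varepsilon>0$ for $z\ge0$ and $\tau>0$.

Define
$$I=u_+-u_-,\qquad S=I_z=p_++p_-,\qquad B=b_++b_-=2m-\nu S,$$
and let $\mathcal L_-=\partial_\tau-\frac12\beta^2\partial_{zz}+b_-\partial_z$. Direct differentiation shows that, for any smooth $g$,
$$\mathcal L_-(g_+\pm g_-)=Bg_z+(\mathcal Lg)_+\pm(\mathcal Lg)_- . \tag{A.8}$$

**Step 3: Reflection of $u$.** Subtracting (A.5) at $-z$ from (A.5) at $z$ gives
$$I_\tau=\frac{\beta^2}2I_{zz}-\kappa zS+\Big(m-\frac\nu2S\Big)(p_+-p_-)+\frac{2\ell z}\Gamma-\check cI, \tag{A.9}$$
where $\check c>0$ is the average of $-F'$ between $u_-$ and $u_+$. Since $m(p_+-p_-)=2mp-mI_z$, this reads
$$\mathcal M_1I=2mp+2\ell z/\Gamma .$$
Here $\mathcal M_1$ is regular, with drift $-\kappa z-m-\frac\nu2(p_+-p_-)$. By (A.2), $(\mathcal L+\kappa+c)p>0$ on $\mathcal O$.

Theorem 2.2 with $h=2m$ gives $p>0$ on $\mathcal O$. Then $\mathcal M_1I>0$ on $\mathcal O$ by (A.6). Hence, for $\tau>0$,
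$$p>0\ \text{ for }z\ge0,\qquad I>0\ \text{ and }\ \frac{c_--c_+}\varepsilon>0\ \text{ for }z>0. \tag{A.10}$$
This step does not use (A.7). Its conclusions about $p$ and $I$ also hold for $\varphi=1$.

**Step 4: The drift inequality $B\ge0$.** Apply (A.8) with the plus sign to $g=p$. With $G=c_+p_++c_-p_-$, we obtain on the whole line
$$\mathcal L_-B+(\kappa+\nu p_z)B=2\Big(m'+\kappa m-\frac{\nu\ell}\Gamma\Big)+\nu G,\qquad B(0,\cdot)=2m(0)\ge0. \tag{A.11}$$
Put $c_*=\min\{c_+,c_-\}$. The functions $G,S,B,c_*$ are even in $z$, so it suffices to estimate $G$ for $z\ge0$. Note that $\nu c_*S=c_*(2m-B)\ge-c_*B$.

*Case $\varphi<1$.* By (A.10), $G=c_-S+(c_+-c_-)p_+\ge c_*S$ for $z\ge0$. Thus (A.7) and (A.11) give
$$\mathcal L_-B+(\kappa+\nu p_z+c_*)B\ge0 .$$
This operator is regular by Proposition 3.1(i). Lemma 2.1(i) gives $B\ge0$.

*Case $\varphi>1$.* By (A.4), $G$ is bounded and $p_z\ge0$. Hence (A.11) gives $B\ge-C\tau$. So $\bar S(\tau)=\sup_zS(\tau,z)$ is finite, and it is nonnegative by (A.10). For $z\ge0$ we have $G=c_*S+(c_--c_+)p_-$. We claim that
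$$-(c_--c_+)p_-\le K\bar S. \tag{A.12}$$
If $-p_-\le\bar S$, this follows from $0\le c_--c_+\le\bar c\le K$. Otherwise (A.4) gives
$$2a_{\bar c}z\le p_+-p_-=S+2|p_-|\le3|p_-| .$$
Moreover, $I\le z\bar S$ and $c_--c_+=c_-(1-e^{-\varepsilon I})\le\varepsilon c_-I$. Using (A.4) once more,
$$(c_--c_+)|p_-|\le\frac{3\,\varepsilon c_-p_-^2}{2a_{\bar c}}\,\bar S\le K\bar S .$$
This proves (A.12). Combining (A.7), (A.11) and (A.12),
$$\mathcal L_-B+(\kappa+\nu p_z+c_*)B\ge K(2m-\nu\bar S)=K\inf_zB(\tau,z).$$
Let $j<\infty$ be the supremum of $\max\{-B,0\}$ over all $z$ and $\tau\le\min\{T,1/(2K)\}$. Lemma 2.1(i) gives $B+Kj\tau\ge0$ there. Thus $j\le j/2$, so $j=0$. Repeating the argument gives $B\ge0$ up to time $T$.

**Step 5: Reflection of the duration.** Put $g=D/\varepsilon$, $Q=g_+-g_-$ and $E=g_z$. From (3.3) and (A.8),
$$\begin{aligned}
(\mathcal L_-+c_-)Q&=BE+\frac{c_--c_+}{\varepsilon}D,\\
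(\mathcal L+\kappa+\nu p_z+c)E&=cpD .
\end{aligned} \tag{A.13}$$
Both operators are regular, and $0\le B\le C\langle z\rangle$. By (A.10), the last term in each line is positive on $\mathcal O$. Theorem 2.2 with $h=B$ gives $E>0$ for $z\ge0$ and $\tau>0$. This proves (ii).

**Step 6: Proof of (i).** If $K\le\kappa$, then $(\ell_1,m_1)\equiv(0,\mu)$, and (i) follows from (ii). This covers $\varphi<1$. For $\varphi>1$, condition (H) leaves two cases.

*Case $\delta^\varphi<c_M\le\kappa/2$.* Here $\bar c\le\kappa/2$, so $\varrho=(2\kappa+\bar c)/(2\kappa-\bar c)$ lies in $[1,5/3]$. Since $a_{\bar c}'\ge0$,
$$(\varrho a_{\bar c})'\ge a_{\bar c}'\ge\frac1\Gamma-(2\kappa-\bar c)\varrho a_{\bar c}-\nu(\varrho a_{\bar c})^2 .$$
Hence $a_{-\bar c}\le\varrho a_{\bar c}$, and $K\le5\kappa/(2e)<\kappa$.

*Case $c_M\le\delta^\varphi$.* Work in the fixed frame $(\ell,m)=(0,\mu)$. Condition (A.6) holds, so Step 3 applies and (A.11) remains valid. By Step 5, it is enough to prove $B\ge0$.

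The function $N=u_\tau$ satisfies
$$\mathcal LN+cN=0,\qquad N(0,z)=\frac{z^2}{2\Gamma}+\frac{\delta^\varphi-c_M}\varepsilon\ge0,$$
so $N\ge0$. Suppose that $B\ge0$ on $[0,\tau_0]$, as is true for $\tau_0=0$. The equations (A.13) hold with $N$ in place of $D$. Theorem 2.2 therefore gives $I_\tau=N_+-N_-\ge0$ for $z\ge0$ and $\tau\le\tau_0$.

At time $\tau_0$, (A.9) and (A.4) now give $\frac12\beta^2S_z\ge z(\kappa S-C_1B)$ for $z\ge0$. With $B_*=2\mu\kappa/(\kappa+\nu C_1)>0$, this is
$$\tfrac12\beta^2(B_*-B)_z\ge(\kappa+\nu C_1)\,z\,(B_*-B).$$
If $B_*-B$ were positive at some $z\ge0$, it would tend to infinity with $z$, contradicting $B\ge0$. Since $B$ is even, $B(\tau_0,\cdot)\ge B_*$ on $\mathbb R$.

The right side of (A.11) and the coefficient $\kappa+\nu p_z$ are bounded. Lemma 2.1(i) then gives $B\ge B_*-C_2(\tau-\tau_0)$ for $\tau\ge\tau_0$, with $C_2$ independent of $\tau_0$. So $B\ge0$ persists for a further time $B_*/C_2$. Finitely many repetitions reach $T$. ∎

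### Proof of Theorem 4.2

**Step 1: The bounds.** Use the fixed frame $(\ell,m)=(0,\mu)$. Step 3 of the preceding proof gives $p>0$ for $y\ge0$ and $I>0$ on $\mathcal O$, for every $\varphi$. Put $g=u^0-u$, $Q=g_+-g_-$, $E=p^0-p$ and $b^0=\mu-\kappa y-\nu p^0$. Subtracting the equations for $u^0$ and $u$ gives
$$Q_\tau=\frac{\beta^2}2Q_{yy}+\Big[\frac\nu2(E_+-E_-)-b^0_-\Big]Q_y+2(\mu-\nu d_0)E+F(u_-)-F(u_+),$$
$$\mathcal LE+(\kappa+\nu a_0)E=cp. \tag{A.14}$$
By (4.5), $\mu-\nu d_0>0$. Also $F(u_-)>F(u_+)$ and $cp>0$ on $\mathcal O$. Theorem 2.2 gives $E>0$ for $y\ge0$. This proves (i).

The monotonicity in $\theta$ follows from $\partial_Rp=D_y$ and the sign of $D_y/\varepsilon$ found above. Part (iii) follows from $D_y=0$.

**Step 2: The limits.** Let $\hat Y$ start at $y$ and have drift $b(\tau-s,\hat Y_s)$ and volatility $\beta$. By Proposition 3.1(i), each moment of $\hat Y_s$ is bounded uniformly in $s,\theta,\delta$. The Feynman–Kac formula for (A.2) and (A.14) gives
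$$|p(\tau,y)|\le\frac1\Gamma\,\mathbb E\int_0^\tau e^{-\int_0^sc(\tau-s',\hat Y_{s'})ds'}\,|\hat Y_s|\,ds, \tag{A.15}$$
$$|(p^0-p)(\tau,y)|\le C\,\mathbb E\int_0^\tau c(\tau-s,\hat Y_s)\langle\hat Y_s\rangle\,ds. \tag{A.16}$$
For $\varphi\ne1$, $|c_M|$ is of exact order $\theta^2$ as $\theta\to\infty$.

Let $\varphi<1$. Then $c\ge\hat c$ and $1/\hat c(s)\le\delta^{-\varphi}e^{-c_Ms}+1/c_M$. For large $\theta$ this gives $\hat c\ge c_M/2$ on $[\tau/2,\tau]$. By (A.15),
$$|p|\le C\big(2/c_M+\tau e^{-c_M\tau/4}\big)=O(\theta^{-2}).$$

Let $\varphi>1$. Then $c(s,\cdot)\le\hat c(s)\le\delta^\varphi e^{c_Ms}$, and $c_M\to-\infty$. By (A.16), $|p^0-p|\le C/|c_M|=O(\theta^{-2})$.

Finally, let $\varphi<1$, fix $\theta$ and let $\delta\to0$. Proposition 3.1(ii) shows that $c=\delta^\varphi e^{|\varepsilon|u}\to0$ locally uniformly, while $c\le C\langle y\rangle^2$. The fourth moments of $\hat Y_s$ are uniformly bounded, so the right side of (A.16) tends to zero. This completes (ii) and (iv).

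**Step 3: The discount rate.** Let $\Sigma\in[0,1]$ be the Feynman–Kac solution of $\mathcal L\Sigma+c\Sigma=0$ with $\Sigma(0,\cdot)=1$. Lemma 2.1(ii), applied to $1-\Sigma$, gives $|\Sigma_y|\le C\langle y\rangle$. Since $\partial_\delta F=\varphi(c/\delta-1)/\varepsilon$, uniqueness for the linearized equation yields
$$\partial_\delta u=\frac\varphi\varepsilon\Big(\frac{1-\Sigma}\delta-D\Big),\qquad \partial_\delta p=-\varphi\Big(\frac{\Sigma_y}{\delta\varepsilon}+\frac{D_y}\varepsilon\Big).$$
Under (H) we have $B\ge0$ in the fixed frame, and (A.13) holds with $\Sigma$ in place of $D$. Theorem 2.2 gives $\Sigma_y/\varepsilon\ge0$ for $y\ge0$. Together with $D_y/\varepsilon>0$, this proves (v). ∎

## References

[1] L. Bai, J. Guo, Optimal proportional reinsurance and investment with multiple risky assets and no-shorting constraint, *Insurance Math. Econom.* 42 (2008), 968–975.

[2] E. Bayraktar, E. Lawless, Infinite horizon optimal consumption: intertemporal hedging under Epstein–Zin preferences, arXiv:2606.02945.

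[3] H. S. Bhamra, R. Uppal, The role of risk aversion and intertemporal substitution in dynamic consumption-portfolio choice with recursive utility, *J. Econom. Dynam. Control* 30 (2006), 967–991.

[4] E. Dadzie, W. Kuissi-Kamdem, M. Ndengo, Robust optimal consumption, investment and reinsurance for recursive preferences, arXiv:2511.03031.

[5] S. Drapeau, G. Heyne, M. Kupper, Minimal supersolutions of convex BSDEs, *Ann. Probab.* 41 (2013), 3973–4001.

[6] D. Duffie, L. G. Epstein, Stochastic differential utility, *Econometrica* 60 (1992), 353–394.

[7] B. Gidas, W.-M. Ni, L. Nirenberg, Symmetry and related properties via the maximum principle, *Comm. Math. Phys.* 68 (1979), 209–243.

[8] J. Guo, J. Li, Q. Zhou, Robust optimal reinsurance, investment, and surplus allocation for Epstein–Zin preferences, arXiv:2605.18145.

[9] F. Gutekunst, M. Herdegen, D. Hobson, Optimal investment and consumption in a stochastic factor model, arXiv:2509.09452.

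[10] R. S. Hamilton, A matrix Harnack estimate for the heat equation, *Comm. Anal. Geom.* 1 (1993), 113–126.

[11] P. Guasoni, S. Robertson, Portfolios and risk premia for the long run, *Ann. Appl. Probab.* 22 (2012), 239–284.

[12] I. Karatzas, S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.

[13] T. S. Kim, E. Omberg, Dynamic nonmyopic portfolio behavior, *Rev. Financ. Stud.* 9 (1996), 141–161.

[14] H. Kraft, F. T. Seifried, M. Steffensen, Consumption-portfolio optimization with recursive utility in incomplete markets, *Finance Stoch.* 17 (2013), 161–196.

[15] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.

[16] Z. Liang, K. C. Yuen, J. Guo, Optimal proportional reinsurance and investment in a stock market with Ornstein–Uhlenbeck process, *Insurance Math. Econom.* 49 (2011), 207–215.

[17] P. J. Maenhout, Robust portfolio rules and asset pricing, *Rev. Financ. Stud.* 17 (2004), 951–983.

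[18] A. Matoussi, H. Xing, Convex duality for Epstein–Zin stochastic differential utility, *Math. Finance* 28 (2018), 991–1019.

[19] H. M. Tai, Consumption and investment in incomplete markets with Epstein–Zin preferences in infinite horizon, arXiv:2607.17557.

[20] J. A. Wachter, Portfolio and consumption decisions under mean-reverting returns: an exact solution for complete markets, *J. Financ. Quant. Anal.* 37 (2002), 63–91.

[21] H. Xing, Consumption–investment optimization with Epstein–Zin utility in incomplete markets, *Finance Stoch.* 21 (2017), 227–262.
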